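# The best frequentistic approximation rate for Bayesian prevision in mixtures of normal laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider exchangeable real observations directed by a location mixture of normal laws, with random density $\tilde f$ and a scale $\tilde\sigma$ confined to a compact subset of $(0,\infty)$. Let $D_{n,m}$ be the Wasserstein distance between the predictive distribution of $m$ future observations, given $n$ past ones, and the $m$-fold product of the empirical measure. Cifarelli, Dolera and Regazzini proved that $D_{n,m}=O(\sqrt{\log\log n/n})$ almost surely when the observations have a moment of order greater than two. Under the same condition we show that, whatever the prior on such mixtures,
$$\liminf_{n\to\infty}\sqrt n\,(\log n)^{1/4}D_{n,m}\ \ge\ \frac{\sqrt{2\tilde\sigma}}{\pi}\int\sqrt{\tilde f}\qquad\text{almost surely.}$$
The bound is attained, as a limit, by normalized generalized gamma mixtures of positive index whose base measure has all moments and a density bounded below by $e^{-o(y^2)}$. For Dirichlet mixtures with an absolutely continuous base measure having all moments, the same limit holds with $\log n/\log\log n$ in place of $\log n$. All statements are under the Bayesian's own law.

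## 1 Introduction

A statistician who cannot compute a predictive distribution may replace it by the observed frequency distribution. Cifarelli, Dolera and Regazzini (2016), henceforth CDR, bounded the resulting error almost surely, under the law that makes the observations exchangeable. For real observations and the Wasserstein distance, their Theorem 4 gives the rate $\sqrt{\log\log n/n}$. Their proof passes through the distance between the empirical and the directing measure, so it cannot see the tendency of a rich prior to follow the data. Their Remark 4 singles out the mixture models of Lo (1984) as noteworthy examples. These are indeed models whose predictive distribution is hard to compute. The present paper determines how far their Wasserstein bound can be improved when the kernel is normal.

The answer has three parts. No prior on normal mixtures achieves a rate better than $n^{-1/2}(\log n)^{-1/4}$, and we identify the best possible constant. Certain normalized generalized gamma mixtures attain both the rate and the constant. Lo's Dirichlet mixtures miss the optimum by exactly the factor $(\log\log n)^{1/4}$. In the last two cases, under conditions on the base measure given in Section 3, the normalized error converges almost surely: the oscillations of the law of the iterated logarithm disappear.

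Earlier work on merging does not reach this scale for mixtures. Berti, Crimaldi, Pratelli and Rigo (2009) obtain, in uniform distances, the orders $o(n^{-1/2})$ in probability and, under a further condition, $O(1/n)$ almost surely, for laws absolutely continuous with respect to a Ferguson–Dirichlet law. The directing measure is then discrete. Berti, Pratelli and Rigo (2018) study uniform distances with particular attention to the normalizations $\sqrt n$ and $\sqrt{n/\log\log n}$. Dolera and Regazzini (2019) extend the upper bounds of CDR to higher dimensions and orders. We know of no earlier lower bound or exact merging rate for mixture priors.

Much more is known about the distance from a fixed true distribution. Posterior contraction for these priors is studied by Ghosal and van der Vaart (2001), Scricciolo (2014) and, in Wasserstein distance, Chae, De Blasi and Walker (2021). The two scales found below also occur in density estimation. The minimax squared $L^2$ risk over all normal mixtures has order $\sqrt{\log n}/n$ (Ibragimov (2001), Kim (2014)). For compactly supported mixing distributions, the minimax squared Hellinger risk has order $\log n/(n\log\log n)$ (Chen and Wu (2026)). Such results cannot give ours through the triangle inequality, because the empirical measure is itself at distance of order $n^{-1/2}$ from the truth. A closer frequentistic analogue is that integrated kernel estimators can lie within $o(n^{-1/2})$ of the empirical distribution function (Giné and Nickl (2009)). The functional $\int\sqrt f$ is familiar from the $L^1$ theory of those estimators (Devroye and Györfi (1985)).

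Section 2 fixes the setting and recalls three classical tools. Section 3 states and discusses the results, and Section 4 proves them.

## 2 Preliminaries

### 2.1 Mixtures of normal laws

Let $g_\sigma$ be the $N(0,\sigma^2)$ density. Let $\tilde G$ be a random probability measure on $\mathbb R$, and $\tilde\sigma$ a random number with values in a fixed interval $[\sigma_-,\sigma_+]\subset(0,\infty)$. Given $(\tilde G,\tilde\sigma)$, the observations $\tilde\xi_1,\tilde\xi_2,\dots$ are i.i.d. with density
$$\tilde f(x)=\int g_{\tilde\sigma}(x-y)\,\tilde G(dy),\tag{1}$$
distribution function $\tilde F$ and characteristic function $\tilde\varphi$.

Write $\rho$ for the joint law and $\mathsf E$ for its expectation. Conditional expectation given $\tilde\xi_1,\dots,\tilde\xi_n$ is denoted by $\mathsf E_n$, for $n\le\infty$. The density $\tilde f$ is a.s. a function of the whole sequence of observations. We always assume that
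$$\mathsf E|\tilde\xi_1|^r<\infty\quad\text{for some }r>2.\tag{2}$$
Then the random numbers
$$\tilde J:=\int\sqrt{\tilde F(1-\tilde F)},\qquad \tilde\Lambda:=\frac{\sqrt{2\tilde\sigma}}{\pi}\int\sqrt{\tilde f}$$
are integrable, by Jensen's and the Cauchy–Schwarz inequality respectively.

Given $\gamma\in[0,1)$ and a finite nonzero measure $\alpha$, let $\tilde\mu=\sum s\,\delta_y$, the sum running over a Poisson process with intensity $s^{-1-\gamma}e^{-s}ds\,\alpha(dy)$. Its total mass $T$ is positive and has all moments. The measure $\tilde\mu/T$ is the *normalized generalized gamma process* of index $\gamma$, and its mean is $\alpha/\alpha(\mathbb R)$; see Lijoi, Mena and Prünster (2007). Index $0$ gives the Dirichlet process, and index $1/2$ the normalized inverse Gaussian process. Our examples satisfy the following condition, under which $\tilde\xi_1$ has all moments.

**(A)** $\tilde G=\tilde\mu/T$ with $\tilde\mu$ independent of $\tilde\sigma$, and $\alpha$ has a Lebesgue density $\alpha'$ and finite moments of every order.

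### 2.2 The distance

Let $\tilde{\mathfrak e}_n$ be the empirical measure, $F_n$ its distribution function, and $p_m(\tilde{\boldsymbol\xi}^{(n)})$ the predictive distribution of the next $m$ observations. Following CDR, define the distance between two $m$-tuples as the Wasserstein distance of order one between their empirical measures. Let $D_{n,m}$ be the induced Wasserstein distance of order one between $p_m(\tilde{\boldsymbol\xi}^{(n)})$ and $\tilde{\mathfrak e}_n^m$.

Put
$$S_n:=n(F_n-\tilde F),\qquad M_n:=\mathsf E_nS_n .$$
Then $nD_{n,1}=\|M_n\|_1$, norms being taken with respect to Lebesgue measure. Moreover $M_n=\mathsf E_nS_N=\mathsf E_nM_N$ for $N\ge n$, a martingale property already used by Berti et al. (2009). General horizons reduce to $m=1$ through
$$\|M_n\|_1\ \le\ nD_{n,m}\ \le\ \mathsf E_n\|M_N\|_1+\sqrt m\,\mathsf E_n\tilde J\qquad(N\ge n+m).\tag{3}$$

For the first inequality, use the test functions $m^{-1}\sum_i h(x_i)$ with $h$ 1-Lipschitz. For the second, take $m$ independent uniform variables. Generate the future observations from them by the successive predictive quantile functions, and a sample from $\tilde{\mathfrak e}_n$ by the quantile function of $F_n$. This coupling gives $nD_{n,m}\le\max_{n\le l<n+m}\mathsf E_n\|\mathsf E_lS_n\|_1$. Now use $\mathsf E_lS_n=M_l-\mathsf E_l(S_l-S_n)$ and $\mathsf E_n\|S_l-S_n\|_1\le\sqrt m\,\mathsf E_n\tilde J$.

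### 2.3 Three classical tools

**(T1)** (Blackwell and Dubins (1962); CDR's proofs also rest on it.) If $\sup_j|V_j|$ is integrable and $j(n)\to\infty$, then a.s.
$$\mathsf E_\infty\liminf_jV_j\le\liminf_n\mathsf E_nV_{j(n)}\le\limsup_n\mathsf E_nV_{j(n)}\le\mathsf E_\infty\limsup_jV_j .$$

**(T2)** (Komlós, Major and Tusnády (1975).) An i.i.d. sample of size $n\ge2$ from $F$ can be coupled with a Brownian bridge $\mathbb B$ so that, with $\Gamma:=\mathbb B\circ F$, one has $\mathsf E\|S_n-\sqrt n\,\Gamma\|_\infty^2\le C\log^2n$ for an absolute constant $C$. With $J=\int\sqrt{F(1-F)}$, Minkowski's inequality gives $\mathsf E\|S_n-\sqrt n\,\Gamma\|_1^2\le4nJ^2$. Hence
$$\mathsf E\|S_n-\sqrt n\,\Gamma\|_2^2\le CJ\sqrt n\log n.\tag{4}$$

**(T3)** (Maurey and Pisier; see Pisier (1986).) Let $\Psi$ be an integrable, locally Lipschitz function of a Gaussian vector, and $|\nabla\Psi|$ its slope along the Cameron–Martin space. Then $\mathsf E|\Psi-\mathsf E\Psi|^p\le C_p\,\mathsf E|\nabla\Psi|^p$ for every $p\ge1$.

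## 3 Main results

The first theorem limits what any prior can achieve.

**Theorem 1.** *Let $(\tilde G,\tilde\sigma)$ have any joint distribution such that $\sigma_-\le\tilde\sigma\le\sigma_+$ and (2) holds. Then*
$$\liminf_{n\to\infty}\ \sqrt n\,(\log n)^{1/4}\inf_{m\ge1}D_{n,m}\ \ge\ \tilde\Lambda\qquad(\rho\text{-a.s.}).$$

The proof is completed in Subsection 4.5. The next result shows that neither the rate nor the constant can be improved.

**Theorem 2.** *In the setting of Subsection 2.1, assume (A) with $0<\gamma<1$, and suppose that $\inf_ye^{\delta y^2}\alpha'(y)>0$ for every $\delta>0$. If $1\le m_n=o(n/\sqrt{\log n})$, then*
$$\max_{m\le m_n}\Big|\sqrt n\,(\log n)^{1/4}D_{n,m}-\tilde\Lambda\Big|\to0\qquad(\rho\text{-a.s.}).$$

See Subsection 4.6 for the proof. Laplace and logistic base measures are covered here, but normal ones are not. The last theorem concerns Lo's model and needs no lower bound on $\alpha'$, so it also covers normal and uniform base measures.

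**Theorem 3.** *In the setting of Subsection 2.1, assume (A) with $\gamma=0$. If $1\le m_n=o\big(n\sqrt{\log\log n/\log n}\big)$, then*
$$\max_{m\le m_n}\Big|\sqrt n\,\Big(\frac{\log n}{\log\log n}\Big)^{1/4}D_{n,m}-\tilde\Lambda\Big|\to0\qquad(\rho\text{-a.s.}).$$

The proof occupies Subsection 4.7. Some comments on the scope of these statements follow.

**Remark 1.** The gain over CDR requires a hypothesis on the prior. For a degenerate prior, $D_{n,1}$ is at least the error of the sample mean, so their rate is exact. The gain also concerns prevision only. The Wasserstein distance between the posterior and the point mass at $\tilde{\mathfrak e}_n$ has expectation $\mathsf E\|S_n\|_1/n\sim\sqrt{2/(\pi n)}\,\mathsf E\tilde J$ for every prior considered here.

**Remark 2.** The ranges of $m$ in Theorems 2 and 3 are optimal for the order of the mean error. Let $n^{3/4}\le m\le n$. Denote by $\tilde\theta,\tilde v$ the mean and variance of $\tilde f$, and by $\bar\xi_n$ the sample mean. Use the 1-Lipschitz test function $m^{-1/2}\cos(\sqrt m(\bar x-\bar\xi_n))$, where $\bar x$ is the mean of the $m$-tuple. Lindeberg's third-moment bound, and the $O(n^{-1/2})$ mean error of the sample variance, give
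$$\sqrt m\,\mathsf ED_{n,m}\ge\mathsf E\big[e^{-\tilde v/2}\{1-\cos(\sqrt m(\tilde\theta-\bar\xi_n))\}\big]-O(m^{-1/2}).$$
By the central limit theorem, the right side is at least a positive multiple of $m/n$ for large $n$. Thus the normalized mean error diverges once $m\le n$ is of larger order than the threshold in the theorem.

**Remark 3.** CDR mention mixture models in connection with their Prokhorov bound (their Theorem 5). That bound requires finiteness of $\Pi_r=\liminf\sum_j[p_j(1-p_j)]^{1/r}$, $r>2$, where the $p_j$ are the masses of the cells of finer and finer partitions. For a nonatomic law $p^*:=\max_jp_j\to0$, and the sum is at least $(1-p^*)^{1/r}(p^*)^{1/r-1}\to\infty$. So that theorem does not apply to (1), notwithstanding their Proposition 6. Their Theorem 4 does apply, and it is our benchmark.

## 4 Proofs

There is a critical frequency of the form $\lambda_n/\tilde\sigma$. Below it, for the priors of Theorems 2 and 3, the predictive distribution reproduces the empirical characteristic function. Above it, the sampling noise can be recognized as noise, and the predictive distribution cannot follow it. Subsections 4.1–4.3 turn these two properties into bounds, and the remaining subsections verify them.

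Throughout, $\lambda=\lambda_n$ is either $\sqrt{\log n}$ or $\sqrt{\log n/\log\log n}$, and $a_n:=\sqrt{n/\lambda_n}$. The quantity normalized in the theorems is thus $nD_{n,m}/a_n$. A sequence is *negligible* if it is $O((\log n)^{-p})$ for every $p$. Put $N_j:=\lceil e^{\sqrt j}\rceil$. Then $N_{j+1}/N_j\to1$, and negligible sequences are summable along $(N_j)$. The indices $n$ and $j$ are tacitly large. Constants $C$ may depend on fixed parameters, but not on $n$ or on the value of $(\tilde G,\tilde\sigma)$.

### 4.1 High frequencies of the empirical process

Let $H_z$ be the orthogonal projection of $L^2(\mathbb R)$ onto the frequencies $|\omega|>z$. The Fourier transform of $S_n$ is $\mathrm iZ_n(\omega)/\omega$, where
$$Z_n(\omega):=\sum_{l\le n}\big(e^{\mathrm i\omega\tilde\xi_l}-\tilde\varphi(\omega)\big).$$
Consequently $H_zS_n(t)$ is the sum of the variables $k(z(t-\tilde\xi_l))$, each centred under $\tilde f$, where
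$$k(u):=\frac1\pi\int_1^\infty\frac{\sin\omega u}{\omega}\,d\omega .$$
This kernel satisfies
$$|k(u)|\le\frac C{1+|u|},\qquad\int k^2=\frac1\pi,\qquad\lim_{|w|\to\infty}\int_0^wk=\frac1\pi.\tag{5}$$

In the rest of this subsection we condition on $(\tilde G,\tilde\sigma)$ and drop the tildes. Fix $c,L>0$ and divide the line into cells of length $L/\lambda_n$. For a function $u$, let $\bar u$ be its cellwise average and put $P_nu:=u-\bar u$. Define
$$X_n:=H_{c\lambda}S_n/a_n,\quad Y_n:=P_nS_n/a_n,\qquad X:=\sqrt\lambda\,H_{c\lambda}\Gamma,\quad Y:=\sqrt\lambda\,P_n\Gamma .$$
By (4),
$$\mathsf E\big(\|X_n-X\|_2^2+\|Y_n-Y\|_2^2\big)\le CJn^{-1/3}.\tag{6}$$

A unit vector of the Cameron–Martin space of $\Gamma$ has the form $u=h\circ F$ with $\int_0^1h'^2=1$, so $\|u'\|_2^2\le\sup f\le1/\sigma_-$. By Plancherel's identity and the Poincaré inequality on each cell, shifting $\Gamma$ by $u$ changes
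$$X\text{ by at most }C\lambda^{-1/2},\qquad Y\text{ by at most }CL\lambda^{-1/2}\tag{7}$$
in $L^2$ norm, with $C$ independent of $L$.

**Lemma 4.** *Put*
$$\Lambda_c:=\frac{\sqrt2}{\pi\sqrt c}\int\sqrt f,\qquad U_n:=\int_{|t|\le\sqrt\lambda}|X_n|,\qquad Y_j':=\frac{P_{N_j}(S_{N_{j+1}}-S_{N_j})}{a_{N_j}} .$$
*Almost surely, $\limsup_jU_{N_j}\le\Lambda_c$ and $\|Y_j'\|_2\to0$. Moreover, uniformly for $c$ in compact subsets of $(0,\infty)$,*
$$\mathsf E\sup_j\big(U_{N_j}+\|Y_{N_j}\|_2+\|Y_j'\|_2\big)\le C\Big(1+J+\int x^2f(x)\,dx\Big).$$

*Proof.* By (5), $\sup_t|\mathsf Ek(c\lambda(t-\xi_1))|=O(\log\lambda/\lambda)$. Since $f$ is bounded and uniformly continuous,
$$v_n(t):=\operatorname{Var}X(t)=\lambda\operatorname{Var}k(c\lambda(t-\xi_1))\to\frac{f(t)}{\pi c}\quad\text{uniformly in }t.\tag{8}$$
If $t=x+u/\lambda$ and $|t|\le\sqrt\lambda$, then $t^2\le2x^2+2\min(u^2/\lambda^2,\lambda)$. Integrating against $k(cu)^2f(x)\,du\,dx$ gives
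$$\int_{|t|\le\sqrt\lambda}(1+t^2)v_n(t)\,dt\le C\Big(1+\int x^2f\Big).$$
By (8) and the Cauchy–Schwarz inequality, $\mu_n:=\mathsf E\int_{|t|\le\sqrt\lambda}|X|$ therefore tends to $\Lambda_c$ and is at most $C(1+\int x^2f)$.

By (7), $\int_{|t|\le\sqrt\lambda}|X|$ has slope at most $C\lambda^{-1/4}$. Then (T3) and (6) show that $\mathsf E(U_n-\mu_n-\lambda^{-1/8})_+$ is at most $1+J$ times a negligible sequence. Summing along $(N_j)$ proves both assertions about $U_{N_j}$.

If $I$ is the cell containing $t$, then $\mathsf EY(t)^2\le\lambda\int_If$. Hence
$$\mathsf EY(t)^2\le L/\sigma_-,\qquad\mathsf E\|Y\|_2^2\le L.\tag{9}$$
The preceding argument now applies to $\mathsf E(\|Y_n\|_2-\sqrt L-1)_+$. It also applies to $Y_j'$, which comes from a sample of size $r_j=N_{j+1}-N_j$. Its Gaussian counterpart is $\sqrt{r_j/N_j}\,Y$, so the threshold $\sqrt L+1$ is multiplied by $\sqrt{r_j/N_j}\to0$. ∎

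### 4.2 A criterion for lower bounds

The difficulty is that the low frequencies of $M_n$ might cancel part of the high ones in $L^1$. We exclude this with a test function that is computed from the data and has mean zero on each cell.

**Proposition 5.** *Assume (2). Fix $c>0$, and let $\hat\varphi_n$ be bounded functions determined by $\tilde\xi_1,\dots,\tilde\xi_n$. Almost surely on the event*
$$\Big\{n\lambda_n\int_{|\omega|>c\lambda_n}|\hat\varphi_n-\tilde\varphi|^2\,\omega^{-2}d\omega\to0\text{ along }(N_j)\Big\},\tag{10}$$
*one has $\liminf_n\|M_n\|_1/a_n\ge\Lambda_c$, where $\Lambda_c$ is computed with $f=\tilde f$.*

*Proof. Step 1: the test function.* Define $\hat X_n$ like $X_n$, but with $\hat\varphi_n$ replacing $\tilde\varphi$ in its Fourier transform. It is determined by the data, and $\|\hat X_{N_j}-X_{N_j}\|_2\to0$ on (10).

Fix $R>0$ and $\delta\in(0,1)$, and put $\chi(x):=\max(-1,\min(1,x/\delta))$. Use the cells of index $N_j$. For $x\in L^2$, let $\psi_x$ equal $\chi\circ x$ on the cells contained in $[-R,R]$, and zero elsewhere. With $\psi:=\psi_{\hat X_{N_j}}$, set
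$$\psi^*:=(\psi-\bar\psi)\,1\{|\bar\psi|\le\delta\},\qquad V_j:=a_{N_j}^{-1}\int\psi^*S_{N_{j+1}} .$$
The function $\psi^*$ depends only on the first $N_j$ observations, and $|\psi^*|\le1+\delta$. Therefore
$$(1+\delta)\|M_n\|_1\ge\int\psi^*M_n=a_{N_j}\mathsf E_nV_j\qquad(N_j\le n\le N_{j+1}).\tag{11}$$

For every $u\in L^2$ we have $\int\psi^*u=\int1\{|\bar\psi|\le\delta\}\,\psi\,P_{N_j}u$. By Lemma 4, $\sup_j|V_j|$ is thus $\rho$-integrable. Also,
$$V_j\ge\Psi(\hat X_{N_j},Y_{N_j})-\sqrt{2R}\,\|Y_j'\|_2,\qquad\Psi(x,y):=\int\psi_xy-\delta^{-2}\int\bar\psi_x^{\,2}|y| .\tag{12}$$
The functional $\Psi$ satisfies
$$|\Psi(x,y)-\Psi(x',y')|\le C_{R,\delta}\big(\|x-x'\|_2\|y\|_2+\|y-y'\|_2\big).\tag{13}$$

*Step 2: the Gaussian mean.* Condition on $(\tilde G,\tilde\sigma)$. Uniformly for $|t|\le R$ and $u$ in the cell of $t$,
$$\operatorname{Cov}\big(X(t),\sqrt\lambda\,(\Gamma(t)-\Gamma(u))\big)=f(t)\int_0^{\lambda(t-u)}k(cw)\,dw+o(1).$$
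Average over $u$, and use (5), (8) and the positivity of $f$. If $L$ is large enough, then $\operatorname{Cov}(X(t),Y(t))\ge(1-\delta)v_n(t)$ on $[-R,R]$ for all large $n$. Gaussian regression then gives
$$\mathsf E[\chi(X(t))Y(t)]\ge(1-\delta)\,\mathsf E[\chi(X(t))X(t)]\ge(1-\delta)\big(\mathsf E|X(t)|-\delta\big).$$

Next, $\bar\psi_X(t)$ has mean zero because $\chi$ is odd. By (7) and the Cauchy–Schwarz inequality on a cell, its slope is at most $C\delta^{-1}L^{-1/2}$. Then (T3) and (9) yield
$$\mathsf E\big[\bar\psi_X(t)^2|Y(t)|\big]\le C\delta^{-2}L^{-1/2},$$
with $C$ independent of $L$. So, for all sufficiently large $L$,
$$\liminf_n\mathsf E\Psi(X,Y)\ge(1-\delta)\Big(\frac{\sqrt2}{\pi\sqrt c}\int_{-R}^R\sqrt f-2R\delta\Big)-\delta=:\Lambda_{c,R,\delta}.$$

*Step 3: conclusion.* By (7) and (13), the slope of $\Psi(X,Y)$ is at most $C\lambda^{-1/2}(1+\|Y\|_2)$. All moments of $\|Y\|_2$ are bounded, by (9) and (T3). Together with (6) and (13), (T3) shows that, for each $\eta>0$, the event $|\Psi(X_n,Y_n)-\mathsf E\Psi(X,Y)|>\eta$ has negligible probability.

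The Borel–Cantelli lemma, Lemma 4, (12) and (13) now give $\liminf_jV_j\ge\Lambda_{c,R,\delta}$ a.s. on (10). Each $V_j$ is a function of the whole sequence of observations. Hence (11) and (T1) imply that $(1+\delta)\liminf_n\|M_n\|_1/a_n\ge\Lambda_{c,R,\delta}$ a.s. on (10). Let $\delta\to0$ and then $R\to\infty$. ∎

### 4.3 A criterion for upper bounds

**Proposition 6.** *Suppose that $\tilde\xi_1$ has all moments and that, for every $\varepsilon\in(0,1/2)$,*
$$\delta_n:=\sup_\omega\frac1n\,\mathsf E\Big|\mathsf E_n\big[Z_n(\omega)\,1\{\tilde\sigma|\omega|\le(1-\varepsilon)\lambda_n\}\big]\Big|^2\quad\text{is negligible.}\tag{14}$$
*If $1\le m_n=o(n/\lambda_n)$, then $\limsup_n\max_{m\le m_n}nD_{n,m}/a_n\le\mathsf E_\infty\tilde\Lambda$ a.s.*

*Proof.* Take $c=(1-\varepsilon)/\tilde\sigma$ in Lemma 4. Then $\|M_n\|_1\le a_n\mathsf E_n(U_n+W_n)$, where
$$a_nW_n:=(2\sqrt\lambda)^{1/2}\big\|\mathsf E_n[S_n-H_{c\lambda}S_n]\big\|_2+\int_{|t|>\sqrt\lambda}|S_n| .$$
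Since $\mathsf E|Z_n(\omega)|^2\le n\omega^2\mathsf E\tilde\xi_1^2$, Plancherel's identity gives
$$\mathsf E\big\|\mathsf E_n[S_n-H_{c\lambda}S_n]\big\|_2^2\le Cn\int\min(1,\delta_n\omega^{-2})\,d\omega\le Cn\sqrt{\delta_n}.$$
The tail integral has mean at most $\sqrt n\int_{|t|>\sqrt\lambda}\rho(|\tilde\xi_1|\ge|t|)^{1/2}dt$. Thus $\mathsf EW_n$ is negligible.

By Lemma 4, the variables $U_{N_j}+W_{N_j}$ have an integrable supremum, and their upper limit is at most $\tilde\Lambda/\sqrt{1-\varepsilon}$. Apply (3) with $N$ the first $N_j\ge n+m_n$. Here $a_N/a_n\to1$, $\sqrt{m_n}/a_n\to0$, and $\sup_n\mathsf E_n\tilde J<\infty$ a.s. Use (T1) and let $\varepsilon\to0$. ∎

An integrable variable with $\tilde\Lambda\le\mathsf E_\infty\tilde\Lambda$ a.s. equals its conditional expectation. In view of (3), Theorems 2 and 3 therefore follow once we have (14) and $\liminf\|M_n\|_1/a_n\ge\tilde\Lambda$, for the appropriate $\lambda_n$.

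### 4.4 Integration by parts in the weights

Assume (A). To prove (14), we show that $e^{\mathrm i\omega x}$ is nearly a score function for changes in the weights of finitely many atoms. We then integrate by parts, as in the van Trees inequality (Gill and Levit (1995)). This requires atoms whose sizes have smooth densities.

Let $w_b(s):=b^3s^2e^{-bs}/2$ be a gamma density. Since $bs\ge s+bs/2$ for $b\ge2$,
$$\int_2^\infty w_b(s)\,b^{\gamma-1}db\le48\,s^{-1-\gamma}e^{-s}.$$
So, for any $B>2$, we may build $\tilde\mu$ from two independent Poisson processes. One consists of *marked atoms* $(y,b,s)$, with intensity
$$\tfrac1{48}\,\alpha(dy)\,b^{\gamma-1}1_{[2,B]}(b)\,db\;w_b(s)\,ds,$$
and the other carries the remaining intensity. Given the pairs $(y,b)$, the sizes of the marked atoms are independent with densities $w_b$. Let $\mathscr M$ be the $\sigma$-algebra generated by these pairs and by $\tilde\sigma$.

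**Lemma 7.** *Fix $\omega$. On an event $\mathcal A\in\mathscr M$, select $\mathscr M$-measurably $K$ distinct marked atoms $(y_i,b_i,s_i)$ and complex Borel functions $\kappa_i$ with $|\kappa_i|\le Q$. Put*
$$\Delta_y(x):=e^{\mathrm i\omega x}g_{\tilde\sigma}(x-y)-\sum_i\kappa_i(y)g_{\tilde\sigma}(x-y_i),\qquad\Delta:=\int\Delta_y\,\tilde G(dy).$$
*Then $\mathsf E[1_{\mathcal A}\max_iT/s_i]\le CKB$, and*
$$\frac1n\,\mathsf E\big|\mathsf E_n[Z_n(\omega)1_{\mathcal A}]\big|^2\le2\,\mathsf E\Big[1_{\mathcal A}\int\frac{|\Delta|^2}{\tilde f}\Big]+\frac{C(KQB)^2}n .$$

*Proof.* Condition on $\mathscr M$ and on all unselected atoms. Put $v_i:=\int\kappa_i\,d\tilde\mu$ and $\partial_i:=\partial/\partial s_i$. Then $|v_i|\le QT$, $\partial_iv_i=\kappa_i(y_i)$, and
$$\partial_i\tilde f=T^{-1}\big(g_{\tilde\sigma}(\cdot-y_i)-\tilde f\big).$$
With $u(x):=e^{\mathrm i\omega x}-\Delta(x)/\tilde f(x)$, it follows that
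$$\sum_iv_i\,\partial_i\log\tilde f=u-\int u\tilde f .$$

The conditional joint density of $s_1,\dots,s_K$ and the sample is $\Pi=\prod_iw_{b_i}(s_i)\prod_{l\le n}\tilde f(x_l)$. For a fixed sample, $v_i\Pi$ vanishes at $s_i=0$ and at infinity, and its derivative is integrable. So $\int\partial_i(v_i\Pi)\,ds=0$. Summing over $i$ gives
$$\mathsf E_n\Big[1_{\mathcal A}\Big(\sum_{l\le n}\Big(u(\tilde\xi_l)-\int u\tilde f\Big)+\Theta\Big)\Big]=0,\qquad\Theta:=\sum_i\Big(\kappa_i(y_i)+v_i\Big(\frac2{s_i}-b_i\Big)\Big).$$
Thus, inside $\mathsf E_n[1_{\mathcal A}\,\cdot\,]$, we may replace $Z_n(\omega)$ by the centred sum of the variables $(\Delta/\tilde f)(\tilde\xi_l)$, minus $\Theta$. Given the atoms and $\tilde\sigma$, that sum has second moment at most $n\int|\Delta|^2/\tilde f$.

Under $w_b$, the variables $1/s$, $(2/s-b)^2$ and $(2-bs)^2$ have means $b/2$, $b^2$ and $4$. Moreover, $T-s_i$ is conditionally independent of $s_i$, and $\mathsf ET^2<\infty$. Hence $\mathsf E[1_{\mathcal A}|\Theta|^2]\le C(KQB)^2$ and $\mathsf E[1_{\mathcal A}T/s_i]\le CB$. ∎

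In both applications, $\mathcal A$ is the intersection of $\{\tilde\sigma|\omega|\le(1-\varepsilon)\lambda\}$ with the event that the required marked atoms exist. That event will fail with negligible probability. Its failure is harmless in (14), because $|Z_n(\omega)|^2$ has conditional mean at most $n$.

### 4.5 Proof of Theorem 1

Take $\lambda=\sqrt{\log n}$ and $\hat\varphi_n=0$. Since $|\tilde\varphi(\omega)|^2\le e^{-\tilde\sigma^2\omega^2}$, the expression in (10) is at most $(2/c)\,n^{1-c^2\tilde\sigma^2}$. So (10) holds on $\{c\tilde\sigma>1\}$. Apply Proposition 5 to every rational $c>0$, let $c\downarrow1/\tilde\sigma$, and use (3). ∎

### 4.6 Proof of Theorem 2

By Theorem 1, only (14) remains, with $\lambda=\sqrt{\log n}$. Write $\sigma$ for $\tilde\sigma$ and let $\sigma|\omega|\le(1-\varepsilon)\lambda$.

*Step 1: a continuous mixture.* First take $\sigma=1$. Put
$$\tau^2:=2/\varepsilon,\qquad\tau_0^2:=\tau^2-1,\qquad\beta:=\tau^2/\tau_0^2=(1-\varepsilon/2)^{-1},$$
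and let $V\sim N(0,1/\beta)$. Gaussian integration gives
$$g_1(x)=\tau g_\tau(x)\,\mathsf Ee^{\mathrm iVx},\qquad e^{\mathrm i\zeta x}g_\tau(x)=\int g_1(x-u)\,e^{\mathrm i\beta\zeta u+\beta\zeta^2/2}g_{\tau_0}(u)\,du .$$
Multiply the first identity by $e^{\mathrm i\omega x}$. Discard the event $|V|>\varepsilon\lambda/2$, whose probability is at most $2n^{-\varepsilon^2/8}$. On its complement use the second identity with $\zeta=\omega+V$, for which $e^{\beta\zeta^2/2}\le n^{1/2-\varepsilon/4}$.

After rescaling and translation, we obtain for general $\sigma$ and $y$ a function $\nu_y$ such that
$$|\nu_y(u)|\le Cn^{1/2-\varepsilon/4}g_{\sigma\tau_0}(u-y),\qquad\sup_x\Big|e^{\mathrm i\omega x}g_\sigma(x-y)-\int g_\sigma(x-u)\nu_y(u)\,du\Big|\le Cn^{-\varepsilon^2/8}.$$
Put $W:=(2+2\sigma_+\tau)\lambda$. For $|y|\le\lambda$, restricting the integral to $|u|\le W-1$ adds an error $O(1/n)$.

*Step 2: passage to atoms.* Choose $\eta>0$ with $\eta(1+3/\gamma)<\varepsilon^2/4$. Put $h:=n^{-\eta}$ and $B:=n^{3\eta/\gamma}$. Consider the $K=O(\lambda n^\eta)$ intervals $[2ih,(2i+1)h)$ contained in $[-3W,3W]$.

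By the hypothesis on $\alpha'$, each has $\alpha$-measure at least $n^{-\eta-o(1)}$. Its number of marked atoms is therefore Poisson with mean at least $n^{2\eta-o(1)}$. Except with negligible probability, we can select one marked atom in each interval. Consecutive locations $y_i$ then differ by between $h$ and $3h$.

For $|u|\le W-1$, replace $g_\sigma(x-u)$ by its Lagrange interpolant in the variable $u$, at the $d:=\lceil2/\eta\rceil$ locations nearest to $u$. These lie in $[-W,W]$. The coefficients are bounded by $(3d)^d$, and the error is $O(h^d)=O(n^{-2})$ uniformly in $x$.

For $|y|\le\lambda$, define $\kappa_i(y)$ by integrating the coefficient of $y_i$ against $\nu_y$. For $|y|>\lambda$, put $\kappa_i(y)=0$. Then $\sum_i|\kappa_i|\le Q:=Cn^{1/2-\varepsilon/4}$. For $|y|\le\lambda$,
$$|\Delta_y(x)|\le Cn^{-\varepsilon^2/8}\ \text{ for all }x,\qquad|\Delta_y(x)|\le C\sqrt n\,g_\sigma(|x|-W)\ \text{ for }|x|>2W .$$

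*Step 3: the residual.* Let $w:=\min_is_i/T$. The selected atoms ensure that $\tilde f\ge w/C$ on $[-2W,2W]$, and that $\tilde f(x)\ge w\,g_\sigma(|x|-W)$ elsewhere. Since $W\ge2\sigma\lambda$, we get
$$\int\frac{|\Delta|^2}{\tilde f}\le2\tilde G(|y|>\lambda)+\frac{C\lambda n^{-\varepsilon^2/4}}w .$$
The bound in Lemma 7 is thus at most
$$C\big(\alpha(|y|>\lambda)+\lambda KB\,n^{-\varepsilon^2/4}+(KB)^2n^{-\varepsilon/2}\big).$$
This does not depend on $\omega$, and it is negligible by (A) and the choice of $\eta$. Hence (14) holds. ∎

### 4.7 Proof of Theorem 3

Now $\gamma=0$ and $\lambda^2=\log n/\log\log n$. Fix $\varepsilon\in(0,1/2)$ and again write $\sigma$ for $\tilde\sigma$. We repeatedly use the following estimates: if $K\sim t\lambda^2$ with $t>0$, then $K^K$ and $K!$ are both $n^{t+o(1)}$, while $e^{O(K)}=n^{o(1)}$.

**Upper bound.** Put $K:=\lceil(1-\varepsilon)\lambda^2\rceil$. Choose a bounded set of positive Lebesgue measure on which $\alpha'$ is bounded away from zero. Cut it into $4K$ consecutive pieces of equal Lebesgue measure, and keep every second piece.

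Take $B=e^{C_1K}$ with $C_1$ large. Each of the $2K$ retained pieces then contains a marked atom with probability at least $15/16$, independently of the others. Except with probability at most $2^{2K}16^{-K}$, we can therefore select $K$ marked atoms in distinct pieces. In increasing order, they satisfy $|y_i-y_l|\ge|i-l|/(CK)$.

Put $\theta:=\sqrt{1-\varepsilon}$. Since $te^{(1-t^2)/2}<1$ on $[0,\theta]$, there is $\eta\in(0,1)$ such that
$$q:=\max_{0\le t\le\theta}\frac{t+\eta}{1-\eta}\,e^{(1-t^2)/2}<1 .$$
Let $\sigma|\omega|\le(1-\varepsilon)\lambda$ and $|y|\le A:=\eta\sigma_-\sqrt K/2$. Set $z:=\mathrm i\sigma\omega$ and $z_i:=(y_i-y)/\sigma$, so that $|z|\le\theta\sqrt K$ and $|z_i|\le\eta\sqrt K$. With $\ell_i$ the Lagrange basis polynomials for the nodes $z_i$, define
$$\kappa_i(y):=e^{\mathrm i\omega y-|z|^2/2}\,\ell_i(z).$$
Put $\kappa_i(y):=0$ for $|y|>A$. The separation of the nodes gives
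$$|\kappa_i|\le\frac{(CK^{3/2})^{K-1}}{(i-1)!\,(K-i)!}\le K^{K/2}e^{O(K)}=:Q .$$
Hence $(KQB)^2/n=n^{-\varepsilon+o(1)}$.

To bound the residual, let $\mathcal E_\zeta(u):=e^{\zeta u-\zeta^2/2}$. Its norm in $L^2(g_1)$ is $e^{|\zeta|^2/2}$. For $|y|\le A$,
$$\frac{\Delta_y(y+\sigma u)}{g_\sigma(\sigma u)}=e^{\mathrm i\omega y-|z|^2/2}\Big(\mathcal E_z(u)-\sum_i\ell_i(z)\mathcal E_{z_i}(u)\Big).$$
By Hermite's formula for the interpolation error, the bracket equals
$$\frac1{2\pi\mathrm i}\oint_{|\zeta|=\sqrt K}\ \prod_i\frac{z-z_i}{\zeta-z_i}\ \frac{\mathcal E_\zeta(u)}{\zeta-z}\,d\zeta .$$
Minkowski's inequality yields
$$\int\frac{|\Delta_y(x)|^2}{g_\sigma(x-y)}\,dx\le\frac{q^{2K}}{(1-\theta)^2}.$$
For $|y|>A$ this integral equals one. By the Cauchy–Schwarz inequality with respect to $\tilde G$,
$$\int\frac{|\Delta|^2}{\tilde f}\le\iint\frac{|\Delta_y(x)|^2}{g_\sigma(x-y)}\,dx\,\tilde G(dy)\le Cq^{2K}+\tilde G(|y|>A).$$
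The mean of the right side is negligible, so Lemma 7 proves (14).

**Lower bound.** We construct estimators for which (10) holds a.s. on $\{c\tilde\sigma\ge1+2\varepsilon\}$. They use Hermite polynomials to estimate the moments of the mixing law, and those moments to estimate the variance, in the spirit of Lindsay (1989) and Wu and Yang (2020). From here on,
$$K:=\lceil(1+\varepsilon)\lambda^2\rceil,\qquad A:=K^{\varepsilon/8}.$$

*Step 1: reduction to bounded support.* The variable $\tilde G(|y|>A)$ is either zero or beta distributed, with first parameter $\alpha(|y|>A)$ and second parameter tending to $\alpha(\mathbb R)$. Integrating its density gives
$$\rho\big(\tilde G(|y|>A)>n^{-2}\big)\le C\,\alpha(|y|>A)\log n,$$
which is negligible. Outside this event, replace $\tilde G$ by its normalized restriction to $[-A,A]$. This changes the law of the sample by at most $1/n$ in total variation, and $\tilde\varphi$ by at most $2n^{-2}$.

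It therefore suffices to prove the following, uniformly over fixed pairs $(G,\sigma)$ with $G$ supported in $[-A,A]$ and $c\sigma\ge1+2\varepsilon$: the expression in (10) exceeds $1/\lambda$ with negligible probability.

*Step 2: Hermite moments.* Define polynomials by $e^{zx-sz^2/2}=\sum_l\mathrm{He}_l(x;s)z^l/l!$. Let $\hat h_l(s)$ be the sample mean of $\mathrm{He}_l(\xi_i;s)$, with $s$ ranging over the $O(K)$ points $\sigma_-^2+i/K$ of $[\sigma_-^2,\sigma_+^2]$.

For $s\le\sigma^2$, an observation is the sum of $\vartheta_s\sim G*N(0,\sigma^2-s)$ and an independent $N(0,s)$ variable. Writing $|\cdot|_r$ for the $L^r$ norm of a random variable, we have $|\vartheta_s|_r\le A+\sqrt{r(\sigma^2-s)}$. The addition formula and orthogonality of the Hermite polynomials give $\mathsf E\hat h_l(s)=\mathsf E\vartheta_s^l$ and, for $l\ge1$,
$$n\operatorname{Var}\hat h_l(s)\le l!\,s^l\sum_{i=0}^l\binom li\frac{\mathsf E\vartheta_s^{2i}}{i!\,s^i}\le l!\,s^l\exp\big(2|\vartheta_s|_{2l}\sqrt{l/s}\big).\tag{15}$$

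*Step 3: the variance.* Take $l:=2\lfloor K/4\rfloor$. By (15), $\operatorname{Var}\hat h_l(s)\le n^{-1/4}$ for large $n$. So, except with negligible probability, $|\hat h_l(s)-\mathsf E\vartheta_s^l|\le1$ at all grid points $s\le\sigma^2$.

Let $\hat s$ be the least grid point with $\hat h_l(s)\le(A+2)^l$, or $\sigma_-^2$ if there is none. On the event just described, the largest grid point not exceeding $\sigma^2$ qualifies, since there $|\vartheta_s|_l\le A+1$. Thus $\hat s\le\sigma^2$. Since $l$ is even,
$$(A+3)^l\ge\mathsf E\vartheta_s^l\big|_{s=\hat s}\ge(\sigma^2-\hat s)^{l/2}(l-1)!!\ge\big((\sigma^2-\hat s)\,l/e\big)^{l/2}.$$
Hence, except with negligible probability, $s=\hat s$ satisfies
$$0\le\sigma^2-s\le CA^2/K.\tag{16}$$

*Step 4: the characteristic function.* Put
$$\hat\varphi_{n,s}(\omega):=e^{-s\omega^2/2}\sum_{l<K}\frac{(\mathrm i\omega)^l}{l!}\,\hat h_l(s),\qquad\hat\varphi_n:=\hat\varphi_{n,\hat s}.$$
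Fix a grid point $s$ satisfying (16). Then $|\vartheta_s|_{2K}\le CA$. For $|\omega|>c\lambda$ and large $n$, the number $x:=s\omega^2$ is at least $(1+\varepsilon)K$.

The true characteristic function is $\varphi(\omega)=e^{-x/2}\,\mathsf Ee^{\mathrm i\omega\vartheta_s}$. Taylor's formula bounds the squared bias of $\hat\varphi_{n,s}(\omega)$ by
$$\frac{e^{-x}x^K}{K!}\cdot\frac{(CA^2)^K}{K!}\le n^{-(1+\varepsilon)(1-\varepsilon/4)+o(1)}\le n^{-1-\varepsilon/2}.$$
By (15) and the Cauchy–Schwarz inequality,
$$n\operatorname{Var}\hat\varphi_{n,s}(\omega)\le Ke^{CA\sqrt K}\sum_{l<K}\frac{e^{-x}x^l}{l!}\le e^{-K/C}.$$
The last step uses the Chernoff bound for the Poisson law and $A\sqrt K=o(K)$.

Thus $n\,\mathsf E|\hat\varphi_{n,s}(\omega)-\varphi(\omega)|^2$ is negligible, uniformly in $|\omega|>c\lambda$ and in the grid points satisfying (16). Sum over these points, integrate against $\omega^{-2}d\omega$, and apply Markov's inequality. This proves the assertion required in Step 1.

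By the Borel–Cantelli lemma, (10) holds a.s. on $\{c\tilde\sigma\ge1+2\varepsilon\}$. Proposition 5, applied to all rational $c$ and $\varepsilon$, gives $\liminf_n\|M_n\|_1/a_n\ge\tilde\Lambda$. Together with (14) and Subsection 4.3, this proves the theorem. ∎
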